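# A short proof of the preparatory Sard theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Barbet, Dambrine, Daniilidis and Rifford used Yomdin's semialgebraic method to prove a "preparatory Sard theorem" for convex combinations of $m+1$ maps of class $C^k$ ($k\ge1$) from a $d$-dimensional manifold to $\mathbb R^p$. We deduce both parts of their theorem from the classical Sard theorem, by a choice of independent equations and a change of variables. In the second part, the hypothesis $k\ge\min\{d+1,\,m+d-p+1\}$ is weakened to $k\ge\min\{d,\,m+d-p+1\}$, which is optimal. Short proofs of their two nonsmooth Sard theorems are included.

**Key words** Sard theorem, strongly critical point, Clarke generalized Jacobian, continuous selection.

**AMS Subject Classification** *Primary* 58K05; *Secondary* 49J52.

## 1 Introduction

By the theorem of Morse [6] and Sard [7], a $C^k$ map from a $d$-dimensional manifold to $\mathbb R^p$ has a null set of critical values whenever $k\ge\max\{1,d-p+1\}$. No such statement holds for the Clarke critical values of an arbitrary Lipschitz map. Barbet, Dambrine, Daniilidis and Rifford [2] showed that it does hold for two classes of Lipschitz maps built from smooth ones.

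**Theorem 1** (Minima of smooth functions). *Let $\mathcal N$ be a compact $\ell$-dimensional $C^k$ manifold and let $\phi:\mathbb R^n\times\mathcal N\to\mathbb R$ be $C^k$, where $n\ge 1$ and $k\ge\max\{n,\ell(n+1)\}$. Then the Clarke critical values of $f(z)=\min_{q\in\mathcal N}\phi(z,q)$ form a null set.*

(In [2, Theorem 1] the assumption is $k\ge n+\ell(n+1)$.)

**Theorem 2** (Continuous selections). *Let $T$ be a nonempty countable compact space, and let $F_t:\mathbb R^d\to\mathbb R^p$, $t\in T$, be $C^k$ maps, where $d\ge p$ and $k\ge d-p+1$. Suppose that $F_t(x)$ and $DF_t(x)$ are continuous in $(x,t)$. Then every continuous map $f$ with $f(x)\in\{F_t(x):t\in T\}$ for all $x$ is locally Lipschitz, and its Clarke critical values form a null set.*

In [2] both results are derived from a theorem about smooth maps. That theorem is the main result of [2] and the subject of this note. Let $\operatorname{inn}\Delta^m$ be the set of $\lambda=(\lambda_0,\dots,\lambda_m)$ with positive entries summing to $1$. To maps $\phi^0,\dots,\phi^m:\mathcal M\to\mathbb R^p$ associate
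$$\Psi(\lambda,x)=\sum_{i=0}^m\lambda_i\phi^i(x),\qquad(\lambda,x)\in\operatorname{inn}\Delta^m\times\mathcal M .$$
Write $\operatorname{Crit}\Psi$ for the set where $D\Psi$ is not surjective, and $\widehat{\operatorname{Crit}}\,\Psi$ for the set of *strongly critical* points, defined by
$$\phi^0(x)=\dots=\phi^m(x)\qquad\text{and}\qquad\operatorname{rank}\sum_{i=0}^m\lambda_iD\phi^i(x)<p .$$

**Theorem 3** (Preparatory Sard theorem). *Let $k\ge1$, let $\mathcal M$ be a second countable $d$-dimensional $C^k$ manifold, and let $\phi^0,\dots,\phi^m:\mathcal M\to\mathbb R^p$ be $C^k$.*

(I) *The set $\Psi(\widehat{\operatorname{Crit}}\,\Psi)$ is null whenever $k\ge d-p+1$.*

(II) *The set $\Psi(\operatorname{Crit}\Psi)$ is null whenever $k\ge\min\{d,\,m+d-p+1\}$.*

This is [2, Theorem 3], with $d$ in place of $d+1$ in (II). Neither bound can be lowered (Remark 5). Sard's theorem applied to $\Psi$ itself requires $k\ge m+d-p+1$, so the difficulty is to remove the dependence on $m$.

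The proof in [2], the only one we know in this generality, adapts the method of Yomdin [11]. It replaces the $\phi^i$ by Taylor polynomials on a fine grid. Through five lemmas, it then covers the almost critical values using bounds on the components of semialgebraic sets and on the lengths of paths in them. Variants for essentially smooth Lipschitz maps with $d=p$ were later given by Ha [5].

Our argument is closer to the earlier work of Barbet, Dambrine and Daniilidis [1], who proved Theorem 2 for $p=1$ by applying the Morse–Sard theorem on auxiliary manifolds. That strategy is theirs, and [2] regards it as having no evident extension to $p>1$. When $p=1$, Carathéodory's theorem lets one discard functions until the equations $\phi^i=\phi^0$ are independent. When $p>1$ this is no longer possible. We therefore discard *scalar equations* instead of functions. The remaining equations define a manifold on which the $\phi^i$ need not coincide, but this is harmless, because only its tangent space at the given point matters. Passing to a maximal independent set of equations is itself an old device, used for instance by Whitney [10]. Part (II) is then reduced to the same argument by column operations.

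Apart from the implicit function theorem, the proof of Theorem 3 uses only the classical Sard theorem. Since the proof of (I) in [2] does not rely on the latter, we include its usual proof in an appendix. Thus Theorem 3 is obtained from calculus and Fubini's theorem, with no real algebraic geometry.

Section 2 contains the notation and the one lemma we need. Theorem 3 is proved in Section 3.1. Sections 3.2 and 3.3 treat Theorems 1 and 2, and Section 4 interprets the lemma in optimization.

## 2 Preliminaries

### 2.1 Notation

"Null" means of Lebesgue measure zero. Manifolds are Hausdorff, without boundary and second countable, that is, paracompact with countably many components. (The countability is implicit in [2]. Without it, a locally constant map would contradict even Sard's theorem.) A point is *critical* for a $C^1$ map into $\mathbb R^p$ if the derivative there is not surjective. In dimension less than $p$, every point is critical.

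The following notions are used only in Sections 3.2 and 3.3. For a locally Lipschitz map $f:\mathbb R^d\to\mathbb R^p$, the *Clarke Jacobian* $J^Cf(x)$ is the convex hull of all limits of sequences $Df(x_n)$, where $x_n\to x$ and $f$ is differentiable at $x_n$ [3, Section 2.6]. This set does not change if the $x_n$ are required to avoid a given null set [8, 4]. The point $x$ is *Clarke critical*, and $f(x)$ is a *Clarke critical value*, if $J^Cf(x)$ contains a matrix of rank less than $p$.

### 2.2 A preliminary result

**Lemma 4** (Critical values over a zero set). *Let $\mathcal M$ be a $d$-dimensional $C^k$ manifold with $k\ge\max\{1,d-p+1\}$. Let $f:\mathcal M\to\mathbb R^p$ and $G:\mathcal M\to\mathbb R^{p\times m}$ be $C^k$, and set*
$$L(\lambda,x)=f(x)+G(x)\lambda,\qquad(\lambda,x)\in\mathbb R^m\times\mathcal M. \tag{2.1}$$
*Then the values of $L$ at those critical points $(\lambda,x)$ for which $G(x)=0$ form a null set.*

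**Proof.** Let $g_1,\dots,g_{pm}$ be the entries of $G$. For $I\subset\{1,\dots,pm\}$ put
$$\mathcal M_I=\{x\in\mathcal M:\ g_i(x)=0\text{ for }i\in I,\text{ and }(Dg_i(x))_{i\in I}\text{ is linearly independent}\},$$
so that $\mathcal M_\emptyset=\mathcal M$. By the implicit function theorem, $\mathcal M_I$ is empty or a $C^k$ submanifold of dimension $d-|I|\le d$. By Sard's theorem, the critical values of the finitely many restrictions $f|_{\mathcal M_I}$ form a null set.

Let $(\lambda,x)$ be critical for $L$, with $G(x)=0$. Choose $I$ so that $(Dg_i(x))_{i\in I}$ is a basis of the span of $Dg_1(x),\dots,Dg_{pm}(x)$. Then $x\in\mathcal M_I$. A vector $u\in T_x\mathcal M_I$ is annihilated by $Dg_i(x)$ for $i\in I$, hence for every $i$. Therefore
$$Df(x)u=DL(\lambda,x)(0,u)\qquad\text{for all }u\in T_x\mathcal M_I .$$
Since $DL(\lambda,x)$ is not surjective, $x$ is critical for $f|_{\mathcal M_I}$. So $L(\lambda,x)=f(x)$ lies in the null set above. □

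## 3 Proofs of the results

### 3.1 Proof of the preparatory Sard theorem (Theorem 3)

Drop the coordinate $\lambda_0=1-\lambda_1-\dots-\lambda_m$, so that $\operatorname{inn}\Delta^m$ becomes an open subset of $\mathbb R^m$. Then $\Psi$ is the restriction to an open set of the map $L$ in (2.1), where $f=\phi^0$ and $G$ has columns $\phi^1-\phi^0,\dots,\phi^m-\phi^0$. Its derivative is
$$DL(\lambda,x)(\xi,u)=G(x)\xi+\sum_{i=0}^m\lambda_iD\phi^i(x)u. \tag{3.1}$$

**(I)** At a strongly critical point we have $G(x)=0$, and (3.1) is not surjective. Lemma 4 gives the result.

**(II)** Let $(\lambda,x)$ be critical for $L$, and choose $r$ columns of $G(x)$ that form a basis of its image. By (3.1) we have $r\le\min\{m,p-1\}$, so the hypothesis gives
$$k\ge(d+r)-p+1. \tag{3.2}$$
There are finitely many sets of columns, so it suffices to treat the critical points that share one such choice. After renumbering, write $G=(A\ \ B)$, where $A$ consists of the $r$ chosen columns. (Either block may be empty.)

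On the open set $U=\{x:\operatorname{rank}A(x)=r\}$ define the $C^k$ matrix functions
$$R=(A^\top A)^{-1}A^\top B,\qquad H=B-AR .$$
The columns of $AR$ are the orthogonal projections of those of $B$ onto the image of $A$. Hence $H(x)=0$ at the critical points under consideration.

The map $\Theta(\nu,(\mu,x))=\big((\mu-R(x)\nu,\ \nu),\ x\big)$ is a $C^k$ diffeomorphism from $\mathbb R^{m-r}\times(\mathbb R^r\times U)$ onto $\mathbb R^m\times U$, and
$$(L\circ\Theta)(\nu,(\mu,x))=\big[f(x)+A(x)\mu\big]+H(x)\nu .$$
This is a map of the form (2.1) over the manifold $\mathbb R^r\times U$, of dimension $d+r$. The critical points under consideration correspond to critical points of $L\circ\Theta$ at which $H$ vanishes. By (3.2) and Lemma 4, their values form a null set. □

**Remark 5** (Sharpness). For each $n\ge2$, Whitney [9] constructed a $C^{n-1}$ function on $\mathbb R^n$ whose critical values contain an interval. Suppose $q\ge1$ and $1\le k\le d-q$. Taking $n=d-q+1$ and forming the product with the identity of $\mathbb R^{q-1}$, we get a $C^k$ map $w:\mathbb R^d\to\mathbb R^q$ whose critical values contain a nonempty open set.

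If $1\le k<d-p+1$, take $q=p$ and $\phi^i=w$ for all $i$. Then the conclusion of (I) fails.

If $1\le k<\min\{d,m+d-p+1\}$, take $r=\min\{m,p-1\}$ and $q=p-r$. Let $\phi^0=(0,w)$, with values in $\mathbb R^r\times\mathbb R^q$. Let $\phi^i=\phi^0+e_i$ for $1\le i\le r$, where $e_i$ is the $i$-th basis vector, and $\phi^i=\phi^0$ for $i>r$. Then $\Psi(\lambda,x)=(\lambda_1,\dots,\lambda_r,w(x))$, and the conclusion of (II) fails.

### 3.2 Proof for minima of smooth functions (Theorem 1)

Here $p=1$, and the strategy of [1] applies directly. The function $f$ is locally Lipschitz, and $J^Cf(z)$ is the convex hull of the derivatives $D_z\phi(z,q)$ at the minimizers $q$ of $\phi(z,\cdot)$ [3, Section 2.8]. Let $\bar z$ be Clarke critical. By Carathéodory's theorem there are minimizers $\bar q^0,\dots,\bar q^m$, with $m\le n$, such that the covectors $v_i=D_z\phi(\bar z,\bar q^i)$ are affinely independent and $\sum\lambda_iv_i=0$ for some $\lambda\in\operatorname{inn}\Delta^m$.

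On $\mathbb R^n\times\mathcal N^{m+1}$ put $\phi^i(z,q^0,\dots,q^m)=\phi(z,q^i)$. Let $Z_m$ be the set where the functions $\phi^i-\phi^0$, $1\le i\le m$, vanish and have independent derivatives. It is a $C^k$ manifold of dimension
$$n+\ell(m+1)-m\le\max\{n,\ell(n+1)\}\le k .$$
At $\bar x=(\bar z,\bar q^0,\dots,\bar q^m)$, minimality gives $\phi^i(\bar x)=f(\bar z)$ and $D\phi^i(\bar x)=(v_i,0)$. Thus $\bar x\in Z_m$, and on $T_{\bar x}Z_m$ we have $D\phi^0(\bar x)=\sum\lambda_iD\phi^i(\bar x)=0$. So $f(\bar z)$ is a critical value of one of the functions $\phi^0|_{Z_m}$, $0\le m\le n$, and Sard's theorem applies to each of them. □

### 3.3 Proof for continuous selections (Theorem 2)

Local Lipschitz continuity is due to [1], and can be checked as follows. Let $a,b$ lie in a closed ball on which $\|DF_t\|\le K$ for all $t$. For a unit vector $v$, put $h(s)=\langle v,f(a+s(b-a))\rangle$. Partition $[0,1]$ into countably many Borel sets $E_t$ such that $f=F_t$ at $a+s(b-a)$ for $s\in E_t$. On each $E_t$ the function $h$ is $K\|b-a\|$-Lipschitz. Summing over $t$, the interval $h([0,1])$ has measure at most $K\|b-a\|$. Hence $\|f(b)-f(a)\|\le K\|b-a\|$.

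We have $Df=DF_t$ at every density point of $\{f=F_t\}$ where $f$ is differentiable. So for almost every $x$ there is $t$ with $(f(x),Df(x))=(F_t(x),DF_t(x))$. Compute $J^Cf$ using only such points. Compactness of $T$ and the continuity assumptions give
$$J^Cf(x)\subset\operatorname{co}\{DF_t(x):F_t(x)=f(x)\}\qquad\text{for every }x .$$

Consequently, if $x$ is Clarke critical, there are $t_0,\dots,t_m$ and $\lambda\in\operatorname{inn}\Delta^m$ such that $F_{t_i}(x)=f(x)$ for all $i$ and $\sum\lambda_iDF_{t_i}(x)$ is not surjective. Thus $f(x)\in\Psi(\widehat{\operatorname{Crit}}\,\Psi)$ for the maps $\phi^i=F_{t_i}$. There are countably many tuples $(t_0,\dots,t_m)$, and Theorem 3 (I) applies to each. □

## 4 An application in optimization

The map (2.1) is a Lagrangian, so Lemma 4 can be read as a statement about multipliers. Consider an objective $f:\mathbb R^d\to\mathbb R^p$ and countably many scalar constraints $g_t\le0$. Call a feasible point $x$ *stationary* if
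$$v^\top Df(x)+\sum_{i=1}^m\alpha_iDg_{t_i}(x)=0$$
for some unit vector $v\in\mathbb R^p$, real numbers $\alpha_i$, and indices with $g_{t_i}(x)=0$. This includes the Karush–Kuhn–Tucker points, with finitely many multipliers, of scalar and Pareto problems.

**Proposition 6** (Stationary values). *If $f$ and all $g_t$ are $C^k$ with $k\ge\max\{1,d-p+1\}$, then the values of $f$ at stationary points form a null set.*

**Proof.** For each of the countably many tuples $(t_1,\dots,t_m)$, apply Lemma 4 to $L(\lambda,x)=f(x)+\sum_ig_{t_i}(x)\lambda^i$, where $\lambda=(\lambda^1,\dots,\lambda^m)\in(\mathbb R^p)^m$. At a point $x$ that is stationary with these indices, take $\lambda^i=\alpha_iv$. Then $G(x)=0$, $L(\lambda,x)=f(x)$ and $v^\top DL(\lambda,x)=0$. □

## Appendix: the classical Sard theorem

The following is the argument of Morse [6] and Sard [7]. Using countably many charts, we may assume that $f:U\to\mathbb R^p$ is $C^k$, with $U\subset\mathbb R^d$ open and $k\ge\max\{1,d-p+1\}$. For $C^1$ maps $h,\psi$ and $j\ge1$, the mean value inequality shows that, as $y\to a$,
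$$Dh(\psi(y))=o(\|y-a\|^{j-1})\quad\Longrightarrow\quad h(\psi(y))-h(\psi(a))=o(\|y-a\|^{j}). \tag{A.1}$$

**Claim 1** (Flattening at zeros). *Let $h:U\to\mathbb R^N$ be $C^j$, $j\ge0$. There is a countable family of $C^1$ maps $\psi$ into $U$, each defined on an open subset of some $\mathbb R^e$ with $e\le d$, such that every zero of $h$ has the form $\psi(a)$ with $h(\psi(y))=o(\|y-a\|^j)$ as $y\to a$.*

*Proof.* We use induction on $d+j$. If $d=0$ or $j=0$, the identity suffices. Otherwise, the zeros at which $Dh=0$ are handled by the claim for the $C^{j-1}$ map $Dh$, together with (A.1). Every other zero lies on one of the $C^j$ hypersurfaces $\{h_i=0,\ Dh_i\ne0\}$. Cover these by countably many $C^j$ parametrizations $\sigma$ defined on open subsets of $\mathbb R^{d-1}$. Apply the claim to each $h\circ\sigma$, and use the resulting maps $\sigma\circ\psi$. ♦

**Claim 2** (Images of flat points). *Let $V\subset\mathbb R^e$ be open, $e\le kp$, and $g:V\to\mathbb R^p$. Let $E$ be the set of $a\in V$ such that $g(y)-g(a)=o(\|y-a\|^k)$ as $y\to a$. Then $g(E)$ is null.*

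*Proof.* The case $e=0$ is trivial. Otherwise, fix $\varepsilon>0$ and a half-open dyadic cube $Q_0\subset V$ of side at most $1$. Each point of $E\cap Q_0$ lies in a dyadic cube $Q\subset Q_0$, of side $s_Q$, with $\operatorname{diam}g(Q)\le\varepsilon s_Q^k$. The maximal such cubes are disjoint and cover $E\cap Q_0$. Summing over them, the outer measure of $g(E\cap Q_0)$ is at most
$$\varepsilon^p\sum s_Q^{kp}\le\varepsilon^p\sum s_Q^e\le\varepsilon^p .$$
Let $\varepsilon\to0$, and cover $V$ by countably many cubes $Q_0$. ♦

Apply Claim 1 to $h=Df$ with $j=k-1$, and then (A.1) and Claim 2 to each $f\circ\psi$. This is permitted because $kp\ge k+p-1\ge d$. It shows that $f(\{Df=0\})$ is null, which proves the theorem when $p=1$ or $d=0$.

We finish by induction on $p$. The set $\{Df\ne0\}$ is covered by countably many $C^k$ coordinate boxes in which, after permuting its components, $f$ has the form $f(t,z)=(t,f_t(z))$, with $z\in\mathbb R^{d-1}$ and $f_t(z)\in\mathbb R^{p-1}$. The point $(t,z)$ is critical for $f$ exactly when $z$ is critical for $f_t$. Since $d-p$ is unchanged, each $f_t$ has a null set of critical values by induction. The set of critical values of $f$ on the box is $\sigma$-compact, hence measurable, and so it is null by Fubini's theorem. □
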